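# Characterization of reproducing kernel exponential families by data reduction

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

The aim of this paper is to determine which statistical models are exponential families over a reproducing kernel Hilbert space (RKHS). In finite dimensions the answer is the theorem of Darmois, Koopman and Pitman [7, 14, 18]: under regularity conditions, only exponential families have sufficient statistics of fixed dimension.

Fukumizu [11] constructed infinite dimensional exponential manifolds from an RKHS. On them, in contrast to the Banach manifolds of [17], the likelihood is continuous and depends on the sample through its empirical mean element (see also [4, 19]). Sufficiency of this element cannot characterize the construction, however. For a characteristic kernel it determines the empirical distribution, and so it is sufficient for every model.

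A characterization appears when a statistic is measured by information instead of dimension. Fix a reference probability $\mu$, and consider any set of positive densities whose Kullback–Leibler divergences from $\mu$ are bounded. For a statistic of $n$ observations, let $I_n$ be its mutual information with the sample, and let $L_n(g)$ be the divergence from $\mu$ to $g\mu$ that is lost by using it. We call the model *reducible* if there are statistics with

$$\sum_{n=1,2,4,\dots}\frac{I_n}{n}<\infty,\qquad \sup_g\sum_{n=1,2,4,\dots}L_n(g)<\infty .$$

No linear structure, parametrization or smoothness is assumed of the model or of the statistics. We prove three equivalences.

- A uniformly bounded set of functions lies in a ball of an RKHS with bounded kernel if and only if its exponential tilts of every base measure form a reducible model (Theorem 1).
- For a single base measure, the log-densities lie almost everywhere in a ball of a separable RKHS with measurable kernel if and only if the model is reducible after conditioning on sets of probability arbitrarily close to one (Theorem 2).
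- With the same conditioning and the same requirement on the loss, and for $0<p<1$, the order $I_n=O(n^p)$ is attainable if and only if the kernel can be chosen so that the Fisher information operator has eigenvalues $O(j^{-1/p})$ (Theorem 3).

The conclusion in each case is exact membership in a kernel exponential family. As an application, a location family on the circle with bounded log-density is reducible if and only if the Fourier series of the log-density converges absolutely. The summability conditions are at the borderline: if $I_n/n$ and $\sup_g L_n(g)$ are both $O((\log n)^{-c})$, a kernel exists when $c>1$, and need not exist when $c=1$.

Earlier converse theorems [9, 2, 13] treat exactly sufficient, finite dimensional statistics under regularity conditions. Hayashi and Tan [12] found the memory needed for approximate sufficiency in regular parametric models, and Yamaguchi and Nozawa [21] studied statistics that preserve a fixed fraction of the Fisher metric. Barnes and Özgür [3] bounded the retained Fisher information by mutual information for sub-Gaussian scores; Lemma 1 is in the same spirit. Weighing retained against lost information is the idea of the information bottleneck [20]. The factorization norm used below is also known to govern the accuracy of private linear queries [10]. To our knowledge, no converse of Darmois–Koopman–Pitman type has been published for kernel exponential families.

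## 1.2 Data reduction in a kernel exponential family

### 1.2.1 Kernel exponential families

Throughout, $\Omega$ is a Polish space and $\mu$ is a Borel probability on it. Sums over the sample size $n$ run over $\mathbb D=\{1,2,4,\dots\}$.

A *feature map* on a Borel set $B$ is a Borel map $\phi:B\to\ell^2$. The RKHS $\mathscr H_k$ of $k(x,y)=\langle\phi(x),\phi(y)\rangle$ consists of the functions $\langle a,\phi(\cdot)\rangle$, normed by the least possible $\|a\|$. We say that $\phi$ *represents* a set $U$ of functions on $B$ if

$$u=\langle a_u,\phi(\cdot)\rangle\quad\mu\text{-a.e. on }B\quad(u\in U),\qquad \sup_{u\in U}\|a_u\|<\infty .$$

A constant coordinate can always be appended to $\phi$, so that $\mathscr H_k$ contains the constants. When $\|\phi\|$ is square integrable, we write $\Gamma_B=\int_B\phi\otimes\phi\,d\mu$. This operator is of trace class.

Let $\mu_B$ be $\mu$ conditioned on $B$. Suppose that $B$ is compact and equal to the support of $\mu_B$, that $\phi$ is continuous, and that $\mathscr H_k$ contains the constants. Then the densities $e^{u-\Psi(u)}$, where $u\in\mathscr H_k$ and $\Psi(u)$ is the normalizing constant, form a connected component of the reproducing kernel exponential manifold $\mathscr M_{\mu_B}(k)$ [11, Theorems 2 and 3]. Its Fisher information at $\mu_B$ is the covariance operator. That operator differs from $\Gamma_B/\mu(B)$ by rank one, which affects none of the eigenvalue conditions below.

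By Lusin's theorem, any feature map can be brought to this situation by removing a set of arbitrarily small measure from $B$. The removal only decreases $\Gamma_B$.

### 1.2.2 Retained and lost information

A *model* is a set $\mathscr P$ of positive probability densities with respect to $\mu$ such that $\sup_{g\in\mathscr P}\mathrm{KL}(\mu\|g\mu)<\infty$. Typically $\mu$ is one of its distributions. Since $(\log g)^+\le g$, the set $\log\mathscr P=\{\log g: g\in\mathscr P\}$ is bounded in $L^1(\mu)$.

Conditioning each $g\mu$ on a set $B$ of positive measure gives a model $\mathscr P_B$ with reference measure $\mu_B$. On $B$, this changes the log-densities by uniformly bounded constants.

A *statistic* $T_n$ is a measurable function of the i.i.d. sample $X=(X_1,\dots,X_n)$ and of an independent randomization, with values in a Polish space. Let $Q_g$ be its law under $g\mu$. Unless stated otherwise, the sample is drawn from $\mu$. Define

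$$I_n=I(X;T_n),\qquad L_n(g)=n\,\mathrm{KL}(\mu\|g\mu)-\mathrm{KL}(Q_1\|Q_g).$$

For a discrete statistic, $I_n$ is at most its entropy. The loss $L_n(g)$ is nonnegative, and vanishes exactly when $T_n$ is sufficient for the pair $\mu,g\mu$ [15]. The loss between any other two distributions is defined in the same way.

**Definition 1** *Let $0<p\le1$. A model is* $p$-reducible *if there are statistics $T_n$, $n\in\mathbb D$, such that*

$$\sum_n\frac{I_n}{n^p}<\infty,\qquad \sup_{g\in\mathscr P}\sum_nL_n(g)<\infty. \tag{1.1}$$

*For $p=1$ it is simply called* reducible.

For $u=\log g$, put $\ell=\sum_iu(X_i)$. Since $dQ_g/dQ_1=E[e^\ell|T_n]$, we have

$$L_n(g)=-E[R_n(u)],\qquad R_n(u)=\ell-\log E[e^\ell|T_n]. \tag{1.2}$$

Let $\psi(t)=\min(t^2,|t|)$. From $E[e^{R_n(u)}]=1$ and $e^t-1-t\ge\psi(t)/3$, it follows that

$$E[\psi(R_n(u))]\le3L_n(g). \tag{1.3}$$

In the other direction, $R_n(u)$ is unchanged if a function of $T_n$ is subtracted from $\ell$. Thus, for any integrable $R=\ell-c(T_n)$, Jensen's inequality gives

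$$L_n(g)\le\log E[e^R]-E[R]. \tag{1.4}$$

### 1.2.3 Rounding the empirical mean element

Let $\phi$ be a feature map on $\Omega$ with $\|\phi\|\le1$, and let $g_a\propto e^{\langle a,\phi\rangle}$ for $\|a\|\le\rho$. Choose coordinates in which $\Gamma_\Omega$ is diagonal, with entries $\lambda_j$.

**Proposition 1** *Let $w_j\ge1$ be such that $\tau_j=w_j\lambda_j$ is summable. There is a countably valued statistic $T_n$ whose entropy under every $g_a$ is at most*

$$\sum_{j:\,n\tau_j\ge1}\bigl(C+\log(n\tau_j)\bigr),$$

*and whose loss between any $g_a$ and $g_{a'}$ is at most*

$$C\sum_j\frac{(a_j-a_j')^2}{w_j}\min\Bigl(n\tau_j,\frac1{n\tau_j}\Bigr).$$

*The constant $C$ depends only on $\rho$.*

*Proof* Let $J=\{j:n\tau_j\ge1\}$ and $S_j=\sum_i\phi_j(X_i)$. For $j\in J$, round $S_j$ to one of the two adjacent multiples of $\Delta_j=(n\tau_jw_j)^{-1/2}$, independently and without bias. Let $T_n=(\tilde S_j)_{j\in J}$ be the result.

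Since $g_a\le e^{2\rho}$, the integer $\tilde S_j/\Delta_j$ has variance at most $e^{2\rho}(n\tau_j)^2+1/4$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$ [6]. This gives the first bound.

Put $h=a'-a$ and $r=\sum_{j\notin J}h_j\phi_j$, so that $|r|\le2\rho$. Apply (1.4) under $g_a$ to

$$R=\sum_ir(X_i)+\sum_{j\in J}h_j(S_j-\tilde S_j).$$

Hoeffding's lemma, applied conditionally on $X$, bounds the loss by

$$\frac18\sum_{j\in J}h_j^2\Delta_j^2+nE_{g_a}[e^r-1-r]\le\frac18\sum_{j\in J}h_j^2\Delta_j^2+Cn\int r^2d\mu. \tag{1.5}$$

Finally, $\int r^2d\mu=\sum_{j\notin J}h_j^2\lambda_j$. □

Taking $w_j=1$ and summing geometric series over $n\in\mathbb D$, we see that the model $\{g_a\}$ is $p$-reducible whenever $\sum_j\lambda_j^p<\infty$. In particular it is always reducible. If $p<1$ and $\lambda_j=O(j^{-1/p})$, the entropy is $O(n^p)$.

If instead $w_j\to\infty$ slowly enough, the model is reduced with a loss that also tends to zero uniformly over all pairs $a,a'$.

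## 1.3 Construction of a kernel from a sequence of statistics

### 1.3.1 Information and effective rank

For a matrix $A$ with singular values $\sigma_i$, define its effective rank by

$$d(A)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}=\mathrm{Tr}\bigl[A^T(\mathrm{Id}+AA^T)^{-1}A\bigr].$$

It does not increase when $A$ is multiplied on either side by a contraction. Given Borel functions $u_1,\dots,u_m$, let $D_n$ be the $m\times n$ matrix with entries $u_i(Y_j^+)-u_i(Y_j^-)$, where all the $Y_j^\pm$ are independent with law $\mu$.

**Lemma 1** *For any statistic $T_n$ and any functions $c_i$, the errors $R_i=\sum_ju_i(X_j)-c_i(T_n)$ satisfy*

$$E[d(D_n)]\le16\Bigl(I_n+\sum_{i=1}^mE[\psi(R_i)]\Bigr).$$

*Proof* Let $W_i=\sum_ju_i(X_j)+Z_i$, where the $Z_i$ are independent of everything else and have density $e^{-|z|}/2$. The divergence between this law and its shift by $t$ is $|t|+e^{-|t|}-1\le\psi(t)$. Comparing the law of $W$ given $(X,T_n)$ with that of $c(T_n)+Z$, we obtain

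$$I(X;W)\le I_n+I(X;W|T_n)\le I_n+\sum_iE[\psi(R_i)].$$

Realize the sample as $X_j=Y_j^{\xi_j}$ with independent uniform signs $\xi_j$. Independence of the signs and Pinsker's inequality give

$$I(X;W)\ge I(\xi;W|Y)\ge\sum_jI(\xi_j;W|Y)\ge\tfrac12E\bigl\|E[\xi|W,Y]\bigr\|^2 .$$

Given $Y$, the vector $W$ equals $D_n\xi/2+Z$ plus a constant, and $Z$ has covariance $2\,\mathrm{Id}$. The second moment of the conditional mean of $\xi$ is at least that of its best linear predictor, which is

$$\mathrm{Tr}\bigl[D_n^T(D_nD_n^T+8\,\mathrm{Id})^{-1}D_n\bigr]\ge d(D_n)/8 .\qquad\square$$

The construction of the kernel will use only the following condition on a set $U$ of real Borel functions.

**(A)** There are $M\ge1$ and nonnegative numbers $b_n$, $e_n(u)$ such that $\int|u|\,d\mu$, $\sum_nb_n/n$ and $\sum_ne_n(u)$ are at most $M$ for all $u\in U$, and

$$E[d(D_n/t)]\le16\Bigl(b_n+\frac1t\sum_{i=1}^me_n(u_i)\Bigr) \tag{1.6}$$

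for all $n\in\mathbb D$, $t\ge1$, $m\ge1$ and $u_1,\dots,u_m\in U$.

If $\mathscr P$ is reducible, then $\log\mathscr P$ satisfies (A) with $b_n=I_n$ and $e_n=3L_n$. This follows from Lemma 1, (1.3) and $\psi(x/t)\le\psi(x)/t$.

### 1.3.2 The factorization norm

For a function $F$ on a product of two sets, let $\gamma(F)$ be the infimum of $\sup_u\|a(u)\|\,\sup_x\|\phi(x)\|$ over all Hilbert space factorizations $F(u,x)=\langle a(u),\phi(x)\rangle$. This is the classical $\gamma_2$ norm [16, Chapter 5]. We use the following standard properties:

- it dominates the supremum norm;
- it is countably subadditive, by direct sums;
- $\gamma(FF')\le\gamma(F)\gamma(F')$ for pointwise products, by tensor products;
- it is the supremum of its values on finite rectangles, by taking limits of Gram matrices.

We write $\gamma(U,B)$ for the norm of $(u,x)\mapsto u(x)$ on $U\times B$. The next lemma combines factorizations that each fail somewhere into an exact one.

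**Lemma 2** *Let $G\times B$ be a random rectangle, taking finitely many values, with $\gamma(G,B)\le\kappa$. Suppose $\Pr(u\notin G)\le1/16$ for all $u\in U_0$, and $\Pr(x\notin B)\le1/16$ for all $x\in B_0$. Then $\gamma(U_0,B_0)\le2\kappa$.*

*Proof* On $U_0\times B_0$ put $W(u,x)=\Pr(u\in G,\ x\in B)$. By convexity, the function $u(x)W(u,x)$ has norm at most $\kappa$. Moreover,

$$1-W(u,x)=\Pr(u\notin G)+E[1_G(u)1_{B^c}(x)].$$

The last term is an inner product of vectors of lengths at most $1$ and $1/4$. Hence $\gamma(1-W)\le1/2$, and $1/W=\sum_{i\ge0}(1-W)^i$ has norm at most $2$. Multiplying $u(x)W(u,x)$ by $1/W$ proves the claim. □

**Lemma 3** *Let $U$ be a set of integrable Borel functions, and let $0\le\eta<1$. Suppose every finite $U_0\subset U$ has a Borel set $B_0$ with $\mu(B_0)\ge1-\eta$ and $\gamma(U_0,B_0)\le\kappa$. Then $U$ is represented on a set of measure at least $1-\eta$ by a feature map with $\|\phi\|\le1$.*

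*Proof* Take a sequence $(u_i)$ that is dense in $U$ for the $L^1$ norm. For each $m$, factorize $u_1,\dots,u_m$ on a set $B_m$ as in the hypothesis, with features of length at most $1$ and coefficient vectors of length at most $\kappa+1$. Along a subsequence, the Gram matrices of the coefficient vectors converge entrywise to the Gram matrix of some $a_1,a_2,\ldots\in\ell^2$.

Let $B$ be the upper limit of the $B_m$ along this subsequence. Then $\mu(B)\ge1-\eta$, and

$$\Bigl|\sum_ic_iu_i(x)\Bigr|\le\Bigl\|\sum_ic_ia_i\Bigr\|$$

for $x\in B$ and all finite sequences $(c_i)$. Riesz's theorem gives $\phi(x)$ in the closed span of the $a_i$, with $\|\phi(x)\|\le1$ and $\langle a_i,\phi(x)\rangle=u_i(x)$. These identities show that $\phi$ is Borel.

Any $u\in U$ is an a.e. limit of functions $u_i$. A weak limit point of their coefficient vectors serves as $a_u$. □

### 1.3.3 Interpolation across sample sizes

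The following is the main step. At each sample size, a member of $U$ is fitted by ridge regression on randomly chosen members. The differences between successive fits supply the coordinates of the feature map.

**Proposition 2** *Assume (A), and let $0<\eta<1$. There is a constant $\kappa(M,\eta)$, depending on nothing else, such that every finite $U_0\subset U$ has a Borel set $B_0$ with $\mu(B_0)\ge1-\eta$ and $\gamma(U_0,B_0)\le\kappa(M,\eta)$.*

*Proof* Let $s$ be the least positive integer with $\varepsilon:=129M/s\le\eta/32$, and put $q=2^s$ and $t=2q^2$. For $z=(x,x')$, define $F(u,z)=(u(x)-u(x'))/t$.

Fix a probability $\pi$ on $U_0$. Draw $u,u_1,u_2,\dots$ from $\pi$ and $z,z_1,z_2,\dots$ from $\mu\otimes\mu$, all independently. Set

$$A_{m,n}=(F(u_i,z_j))_{i\le m,\,j\le n},\qquad r_n(u)=(F(u,z_j))_{j\le n},\qquad c_m(z)=(F(u_i,z))_{i\le m},$$

and

$$\alpha_{m,n}(u)=\min_w\bigl\{\|w\|^2+\|r_n(u)-A_{m,n}^Tw\|^2\bigr\},$$

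$$\beta_{m,n}(z)=\min_y\bigl\{\|y\|^2+\|c_m(z)-A_{m,n}y\|^2\bigr\}.$$

Note that $\beta_{m,n}$ increases with $m$ and decreases with $n$, while $\alpha_{m,n}$ does the reverse.

*Step 1: the regression costs are summable.* We use the leave-one-out identity for ridge leverage scores (cf. [1, 5]). We have $\beta_{m,n}=c_m^T(\mathrm{Id}+A_{m,n}A_{m,n}^T)^{-1}c_m$. The Sherman–Morrison formula and exchangeability of the columns therefore give

$$E\Bigl[\frac{\beta_{m,n-1}}{1+\beta_{m,n-1}}\Bigr]=\frac{E[d(A_{m,n})]}{n}.$$

The same argument applies to the rows. Writing $\bar e_n=\int e_n\,d\pi$, we get from (1.6) and monotonicity

$$E[\alpha_{m,n}\wedge1]\le32\Bigl(\frac{b_n}m+\frac{\bar e_n}t\Bigr),\qquad E[\beta_{m,n}\wedge1]\le32\Bigl(\frac{b_n}n+\frac{m\bar e_n}{nt}\Bigr).$$

Put $\alpha_n=\alpha_{qn,n}$, $\beta_n=\beta_{2qn,n}$ and $\beta_n^*=\beta_{tn,n}$. Then

$$E\sum_n(\alpha_n\wedge1)\le\frac{64M}q,\qquad E\sum_n(\beta_n^*\wedge1)\le64M .$$

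Also $E\|c_{q^2}(z)\|\le 2Mq^2/t=M$. Define

$$G=\Bigl\{u\in\operatorname{supp}\pi:\sum_n\alpha_n(u)<1\Bigr\},$$

$$B'=\Bigl\{z:\sum_n(\beta^*_n(z)\wedge1)\le s,\ \ \|c_{q^2}(z)\|\le s\Bigr\}.$$

By Markov's inequality, $\pi(G^c)+(\mu\otimes\mu)(B'^c)$ has expectation at most $\varepsilon$. Fix a realization of $(u_i)$ and $(z_j)$ for which this sum is at most $\varepsilon$, and in which every point of $\operatorname{supp}\pi$ occurs among the $u_i$.

For dyadic $n\ge q$, monotonicity gives $\beta_n\le\beta^*_{n'}$ for each of the $s+1$ dyadic numbers $n'$ with $n/q\le n'\le n$. Thus $\beta_n(z)\ge1$ is impossible on $B'$, and consequently

$$\sum_{n\ge q}\beta_n(z)\le s\qquad(z\in B'). \tag{1.7}$$

*Step 2: telescoping.* Choose $N\in\mathbb D$, $N>q$, so that $u_1,\dots,u_{qN}$ exhaust $\operatorname{supp}\pi$. Let $u\in G$. For $q\le n<N$, let $w_n$ be the minimizer defining $\alpha_n(u)$. Let $w_N$ be a coordinate vector that selects some $u_i$ equal to $u$. Put

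$$\omega_n=r_n(u)-A_{qn,n}^Tw_n,\qquad v_n(z)=\langle w_n,c_{qn}(z)\rangle .$$

Then $\|w_n\|^2+\|\omega_n\|^2$ equals $\alpha_n(u)$ for $n<N$, and equals $1$ for $n=N$. Also $v_N=F(u,\cdot)$.

Write $c_{2qn}(z)=A_{2qn,n}y_n+\sigma_n$, where $y_n$ is the minimizer defining $\beta_n(z)$. Pad $w_n$ with zeros, and let $\omega_{2n}'$ consist of the first $n$ entries of $\omega_{2n}$. Since $A_{2qn,n}^T(w_{2n}-w_n)=\omega_n-\omega'_{2n}$, we have

$$v_{2n}(z)-v_n(z)=\langle\omega_n-\omega_{2n}',\,y_n\rangle+\langle w_{2n}-w_n,\,\sigma_n\rangle. \tag{1.8}$$

The left vectors in (1.8) depend only on $u$, and the right vectors only on $z$. Adding $v_q$ to the sum of (1.8) over $q\le n<N$ thus gives a factorization $F(u,z)=\langle a(u),\phi(z)\rangle$. On $G\times B'$, by (1.7),

$$\|a(u)\|^2\le\alpha_q+4\sum_n\alpha_n+2\le7,\qquad\|\phi(z)\|^2\le s^2+s .$$

Hence $u(x)-u(x')$ has norm at most $4st$ on $G\times B'$.

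Fix $x'$ so that the section $B=\{x:(x,x')\in B'\}$ has measure at least that of $B'$. Then $\mu(B)\ge1/2$, and averaging over $x\in B$ gives $|u(x')|\le4st+2M$ for $u\in G$. We have shown that for every $\pi$ there are $G$ and $B$ with

$$\pi(G^c)+\mu(B^c)\le\varepsilon,\qquad\gamma(G,B)\le\kappa_0:=8st+2M. \tag{1.9}$$

*Step 3: removal of $\pi$.* To each rectangle with $B$ Borel and $\gamma(G,B)\le\kappa_0$, associate the vector $(1_{G^c}(u)+\mu(B^c))_{u\in U_0}$. The convex hull of these vectors meets $(-\infty,2\varepsilon)^{U_0}$, since otherwise a separating functional would give a probability $\pi$ contradicting (1.9).

There is therefore a finitely valued random rectangle with $\Pr(u\notin G)\le2\varepsilon\le1/16$ for all $u\in U_0$, and with $E[\mu(B^c)]\le2\varepsilon$. The set $B_0=\{x:\Pr(x\notin B)\le1/16\}$ has measure at least $1-32\varepsilon\ge1-\eta$. Lemma 2 gives $\gamma(U_0,B_0)\le2\kappa_0$. □

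### 1.3.4 Characterization theorems

**Theorem 1** *For a uniformly bounded set $U$ of Borel functions on $\Omega$, the following are equivalent.*

*(i) $U$ is a bounded subset of an RKHS whose kernel is bounded.*

*(ii) For every Borel probability $\mu$, the model $\{e^u/\int e^ud\mu: u\in U\}$ is reducible.*

*Proof* Condition (i) says that $\gamma(U,\Omega)<\infty$. It implies (ii) by Lemma 3 with $\eta=0$ and Proposition 1.

Suppose $\gamma(U,\Omega)=\infty$. For $l\ge1$ put $\kappa_l=\kappa(l,2^{-l}/16)$, and choose finite sets $U_l$ and $\Omega_l$ with $\gamma(U_l,\Omega_l)>2\kappa_l$. There is a probability $\mu_l$ on $\Omega_l$ such that

$$\mu_l(B^c)\le1/16\quad\Longrightarrow\quad\gamma(U_l,B)>\kappa_l. \tag{1.10}$$

Indeed, otherwise the minimax theorem for finite games gives a random $B\subset\Omega_l$ with $\gamma(U_l,B)\le\kappa_l$ that misses each point with probability at most $1/16$. This contradicts Lemma 2.

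Let $\mu=\sum_l2^{-l}\mu_l$. If its model were reducible, $U$ would satisfy (A) with $M=l$ for some integer $l$, because normalizing constants cancel in $D_n$. Proposition 2 would then give a set $B$ with $\mu(B^c)\le2^{-l}/16$ and $\gamma(U_l,B)\le\kappa_l$, contrary to (1.10). □

For a single base measure, the log-densities need not be bounded.

**Theorem 2** *For a model $\mathscr P$, the following are equivalent.*

*(i) There are sets $B$ of measure arbitrarily close to one such that $\mathscr P_B$ is reducible.*

*(ii) A single feature map represents $\log\mathscr P$ on $\Omega$.*

*(iii) There are compact sets $B$ of measure arbitrarily close to one, and continuous kernels $k$ on them, such that $\mathscr P_B$ lies in the component of $\mathscr M_{\mu_B}(k)$ through $\mu_B$ and has log-densities bounded in $\mathscr H_k$.*

*In particular, every reducible model satisfies (ii) and (iii).*

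*Proof* Assume (i). Apply Proposition 2 and Lemma 3 to $\mathscr P_B$, and then use Lusin's theorem as in Section 1.2.1. This gives (iii). Conversely, (iii) implies (i) by Proposition 1, and (ii) implies (iii) by Lusin's theorem.

Assume (iii), and take sets $B_l$ with $\mu(B_l)\to1$ and feature maps $\phi_l$ representing $\log\mathscr P$ on $B_l$. Rescale $\phi_l$ so that all its coefficient vectors have length at most $2^{-l}$. For $x\in B_l\setminus\bigcup_{i<l}B_i$, let $\phi(x)$ be $\phi_l(x)$ placed in the $l$-th summand of $\bigoplus_l\ell^2$. Put $\phi=0$ on the remaining null set. The direct sums of the coefficient vectors give (ii). □

The conditioning in (i) cannot be omitted. On $\Omega=\mathbb N$, the set of all functions bounded by one is represented by the map sending $x$ to $2^x$ times the $x$-th basis vector. Its norm $\gamma$ is infinite, since a Hadamard matrix of order $N$ has norm $\sqrt N$. By Theorem 1, its model is not reducible for some $\mu$.

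A merely bounded loss also forces a kernel, provided the statistic is slightly smaller.

**Corollary 1** *Suppose $\sup_{n,g}L_n(g)<\infty$ and $I_n\le Cn/(\log 2n)^{3+a}$ for some $a>0$. Then (ii) and (iii) of Theorem 2 hold.*

*Proof* Let $N=N(n)$ be the least dyadic number not below $n(\log_22n)^{2+a/2}$. The matrix $(n/N)D_ND_N^T$ is an average of copies of $D_nD_n^T$, and $d(A)$ is concave in $AA^T$. Hence

$$E[d(D_n/t)]\le E\bigl[d\bigl(\sqrt{n/N}\,D_N/t\bigr)\bigr].$$

By Lemma 1, (1.6) holds with $b_n=I_N$ and $e_n=3\sqrt{n/N}\,\sup_{g}L_N(g)$. Both $b_n/n$ and $e_n$ are summable over $\mathbb D$. Thus (A) holds, and Proposition 2 and Lemma 3 apply as before. □

## 1.4 Rate of reduction and the spectrum of the Fisher information

### 1.4.1 Finite dimensional subfamilies

Once some kernel is available, the statistic $T_n$ yields a subspace of dimension $O(I_n)$ that approximates all the log-densities. In this section, norms and distances of functions are those of $L^2(B,\mu)$, and $\bar u$ denotes $u$ minus its mean on $B$.

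**Lemma 4** *Let $\mu(B)\ge1/2$, and let $\phi$ be a square integrable feature map on $B$. Suppose that $\bar u=\langle a_u,\phi\rangle$ a.e. on $B$, with $\|a_u\|\le\rho$, for all $u\in\log\mathscr P$, where $\rho>0$. Suppose also that, for some $\varepsilon>0$ and $K\ge1$,*

$$\langle\phi(x),(n\Gamma_B+\varepsilon)^{-1}\phi(x)\rangle\le K\qquad(x\in B). \tag{1.11}$$

*Put $\Lambda=20000K$ and $\delta_n(u)=E|R_n(u)|+\rho\sqrt\varepsilon$. If $I_n<\infty$, there is a subspace $V_n$ such that*

$$\dim V_n\le\Lambda I_n,\qquad\operatorname{dist}(\bar u,V_n)\le2\Lambda\,\delta_n(u)/\sqrt n\quad(u\in\log\mathscr P).$$

*Proof* Let $m=\lfloor\Lambda I_n\rfloor+1$ and $h_u=\bar u/(\Lambda\delta_n(u))$. The $h_u$ form a bounded set, and we may assume that they span at least $m$ dimensions.

As in Auerbach's lemma, choose $h_1,\dots,h_m$ among them whose parallelepiped has at least half the supremal volume. Let $d_i$ be the distance from $h_i$ to the span of the other $m-1$. Every $h_u$ is within $2d_i$ of that span. It therefore suffices to derive a contradiction from the assumption that $nd_i^2>1$ for all $i$.

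Let $G$ be the Gram matrix of the $h_i$, and let $G_*$ be $\varepsilon$ times the Gram matrix of their coefficient vectors. Since $(G^{-1})_{ii}=d_i^{-2}$, both $(nG)^{-1}$ and $G_*$ have trace at most $m$. Each has at most $m/4$ eigenvalues above $4$. Hence, on a subspace of $\mathbb R^m$ of dimension $m'\ge m/2$,

$$\|c\|^2\le4n\,c^TGc,\qquad c^TG_*c\le4\|c\|^2 .$$

For such $c$ and $r=\sum_ic_ih_i$, the Cauchy–Schwarz inequality and (1.11) give

$$r(x)^2\le K\bigl(n\|r\|^2+c^TG_*c\bigr)\le17Kn\|r\|^2 .$$

Take an orthogonal basis $\mathbf r=(r_1,\dots,r_{m'})$ of these functions with $n\|r_l\|^2=1$. Then $\|\mathbf r(x)\|^2\le17K$ on $B$, and $\mathbf r$ is obtained from $(h_i)$ by a matrix of norm at most $2$. Define

$$\zeta_j=\tfrac12\,1_B(Y_j^+)1_B(Y_j^-)\bigl(\mathbf r(Y_j^+)-\mathbf r(Y_j^-)\bigr),\qquad S=\sum_{j=1}^n\zeta_j\zeta_j^T .$$

We have $E[S]=\frac12\mu(B)\,\mathrm{Id}$ and $\|\zeta_j\|^2\le17K$. Therefore $E\,\mathrm{Tr}\,S\ge m/8$ and $E\,\mathrm{Tr}\,S^2\le18K\,E\,\mathrm{Tr}\,S$.

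Form $D_n$ from the $m$ functions $u/(\Lambda\delta_n(u))$ that correspond to the $h_i$. The matrix $(\zeta_1,\dots,\zeta_n)$ is $D_n$ multiplied on both sides by contractions. Using $x/(1+x)\ge\theta x-\theta^2x^2$ with $\theta=1/(36K)$, we obtain

$$E[d(D_n)]\ge\frac{E\,\mathrm{Tr}\,S}{72K}\ge\frac m{576K}.$$

On the other hand, Lemma 1 and $\psi(x)\le|x|$ give $E[d(D_n)]\le16(I_n+m/\Lambda)\le m/(625K)$. This is a contradiction. □

To make $\delta_n(u)^2$ summable, we need (1.11) with a small $\varepsilon$. This is achieved by the outlier removal method of Dunagan and Vempala [8], applied to all sample sizes together.

**Lemma 5** *Suppose $\mathrm{Tr}\,\Gamma_B^{\,q}<\infty$ and $(1+a)q<1$, where $a,q>0$. For every $\eta>0$ there are $K\ge1$ and $B'\subset B$, with $\mu(B\setminus B')\le\eta$, such that (1.11) holds for $B'$, with $\varepsilon=n^{-a}$, for all $n\in\mathbb D$.*

*Proof* Run through a sequence in which each $n\in\mathbb D$ occurs infinitely often. At each step, remove from the current set $H$, initially $B$, the subset

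$$A=\{x\in H:\langle\phi(x),(n\Gamma_H+n^{-a})^{-1}\phi(x)\rangle>K\}.$$

The quantity $\Phi_n(H)=\log\det(\mathrm{Id}+n^{1+a}\Gamma_H)$ is nonnegative and increases with $H$. By concavity of $\log\det$, a step with index $n$ lowers $\Phi_n$ by at least $nK\mu(A)$. Since $\log(1+x)\le x^q/q$, the total measure removed is at most

$$\sum_n\frac{\Phi_n(B)}{nK}\le\frac{\mathrm{Tr}\,\Gamma_B^{\,q}}{qK}\sum_nn^{(1+a)q-1}.$$

This is at most $\eta$ for large $K$. Let $B'$ be the intersection of the successive sets $H$. Since $\Gamma_H\to\Gamma_{B'}$ in norm, the required inequalities hold on $B'$. □

### 1.4.2 Characterization of the eigenvalue decay

**Theorem 3** *Let $0<p<1$. For a model $\mathscr P$, the following are equivalent.*

*(i) There are sets $B$ of measure arbitrarily close to one such that $\mathscr P_B$ is $p$-reducible.*

*(ii) Condition (iii) of Theorem 2 holds with kernels whose covariance operators have eigenvalues satisfying $\sum_j\lambda_j^p<\infty$.*

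*The equivalence remains true if $\sum_nI_n/n^p<\infty$ in (1.1) is replaced by $\sup_nI_n/n^p<\infty$, and the eigenvalue condition by $\lambda_j=O(j^{-1/p})$.*

*Proof* Proposition 1 shows that (ii) implies (i) in both versions. For the converse, we replace $\mathscr P$ by $\mathscr P_B$ and assume that the statistics exist for $\mathscr P$ itself. In both versions $I_n\le Cn^p$, so the model is reducible. Since $E|R|\le E\psi(R)+(E\psi(R))^{1/2}$, (1.3) gives

$$\sup_u\sum_n\bigl(E|R_n(u)|\bigr)^2<\infty. \tag{1.12}$$

We first describe how subspaces $V_n$ from Lemma 4, obtained with a common $K$ and bounded $\delta_n(u)$, produce a feature map. Orthogonalize the constants, $V_1,V_2,V_4,\dots$ successively. Let $W_n$ be the new subspace contributed by $V_n$, and $P_n$ the projection onto it. Then $\dim W_n\le CI_n$, $\bar u=\sum_nP_nu$, and

$$\|P_{2n}u\|^2\le C\delta_n(u)^2/n .$$

For $p<\theta\le1$, let $\phi^\theta$ have as coordinates the constant $1$ and the functions $n^{-\theta/2}e$, where $e$ runs over an orthonormal basis of $W_n$ and $n$ over $\mathbb D$. This map is square integrable. Apart from the eigenvalue belonging to the constant, its operator $\Gamma_B$ has only the nonzero eigenvalues $n^{-\theta}$, with multiplicities at most $CI_n$. The coefficient vector of $u$ has squared length at most

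$$C+C\sum_nn^{\theta-1}\delta_n(u)^2. \tag{1.13}$$

We use this construction twice. By Theorem 2, there is a bounded feature map representing $\log\mathscr P$ on a set $B$ of nearly full measure. It satisfies (1.11) with $\varepsilon=1$ for all $n$. For $p<\theta<1$, the bound (1.13) is uniform in $u$. Hence $\phi^\theta$ represents $\log\mathscr P$ on $B$, and it has $\mathrm{Tr}\,\Gamma_B^{\,q}<\infty$ for $p/\theta<q<1$.

Next apply Lemma 5 to $\phi^\theta$, with a sufficiently small $a>0$. Apply Lemma 4 again on the resulting set $B'$, now with $\varepsilon=n^{-a}$. By (1.12), the new sums $\sum_n\delta_n(u)^2$ are bounded uniformly in $u$, so the construction works with $\theta=1$.

The resulting map represents $\log\mathscr P$ on $B'$. Apart from one eigenvalue, its nonzero spectrum consists of the numbers $1/n$ with multiplicities at most $CI_n$. This gives $\sum_j\lambda_j^p<\infty$ in the first version and $\lambda_j=O(j^{-1/p})$ in the second. Lusin's theorem completes the proof. □

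### 1.4.3 Location families on the circle

A location family on the circle lies in a finite dimensional exponential family exactly when its log-density is a trigonometric polynomial. The theorems above give the infinite dimensional counterpart, and here no conditioning is needed.

**Corollary 2** *Let $f$ be a density on the circle such that $u=\log f$ is bounded, and let $c_j$ be the Fourier coefficients of $u$. Take $\mu=f\,dx$ and $0<p\le1$. The family of translates of $\mu$ is $p$-reducible if and only if*

$$\sum_j|c_j|^{r}<\infty,\qquad r=\frac{2p}{1+p}.$$

*Proof* The log-densities are $u(\cdot-\theta)-u$, and $\mu$ is comparable to the uniform probability $dx$. Suppose the series converges. Then the features $|c_j|^{1-r/2}\cos jx$ and $|c_j|^{1-r/2}\sin jx$ form a bounded map that represents the log-densities. Since $p(2-r)=r$, Proposition 1 gives $p$-reducibility.

Conversely, Theorem 2 or 3 gives a representation $\langle a_\theta,\phi\rangle$ on a set $B$ of uniform measure $b>0$, with $\mathrm{Tr}\,\Gamma_B^{\,p}<\infty$. Choose $a_\theta$ of least norm. It is then weakly continuous in $\theta$, because translation is continuous in $L^2$. Consider the complexified operator

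$$A:L^2(d\theta)\to L^2(B,dx),\qquad Aw=\Bigl\langle\int a_\theta\,w(\theta)\,d\theta,\ \phi\Bigr\rangle .$$

It is the product of a Hilbert–Schmidt operator and an operator with singular values in $\ell^{2p}$. By Hölder's inequality for Schatten classes, its singular values lie in $\ell^r$.

For $j\ne0$, the operator $A$ maps $e^{ij\theta}$ to $c_je^{ijx}$. Take the $m$ such indices with largest $|c_j|$, and let $c_m^*$ be the smallest of these moduli. The Gram matrix of the corresponding exponentials on $B$ has trace $bm$ and norm at most one, so at least $bm/2$ of its eigenvalues are at least $b/2$. Hence the $\lceil bm/2\rceil$-th singular value of $A$ is at least $\sqrt{b/2}\,c^*_m$. It follows that $(c_m^*)\in\ell^r$. □

We finally show that summability in (1.1) cannot be weakened to convergence to zero. Let

$$\log f(x)=\text{const}+\sum_{j\ge2}\frac{\sin jx}{j\log j}.$$

The series converges uniformly [22, Chapter V], but its coefficients are not summable. By the proof of Corollary 2, together with Lusin's theorem, no feature map represents this location family on any set of positive measure.

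For $n\ge2$, round the empirical sums of $\cos jx$ and $\sin jx$ for $2\le j\le J=\lceil n/\log n\rceil$, with mesh $\Delta_j=j\sqrt n/J$. As in Proposition 1, the entropy is at most $2\sum_{j\le J}(C+\log(J/j))=O(J)$. The tails of the series are uniformly bounded, so (1.5) bounds the loss by

$$C\,\frac n{J^2}\sum_{2\le j\le J}\frac1{\log^2j}+Cn\sum_{j>J}\frac1{j^2\log^2j}=O\Bigl(\frac1{\log n}\Bigr).$$

Thus $I_n/n$ and $\sup_gL_n(g)$ are both $O(1/\log n)$. If both were $O((\log n)^{-c})$ with $c>1$, Theorem 2 would produce a kernel.

## 1.5 Concluding Remarks

The RKHS was introduced into exponential manifolds in [11] to make the likelihood continuous. This paper has shown that the same structure is forced by data reduction in the sense of Definition 1. Up to conditioning on sets of nearly full measure, any rate $O(n^p)$ with $0<p<1$ attained by arbitrary statistics with summable loss is also attained by rounding the empirical mean element of a suitable kernel. The rate corresponds exactly to the eigenvalue decay of the Fisher information.

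Three limitations should be noted. First, the loss compares the reference distribution with every member of the model, including distant ones. Our converse does not cover weaker notions that ask only for the law of the sample to be reconstructed, such as that of [12]. Second, the kernel is obtained by minimax and compactness arguments, which do not give an algorithm. Third, we do not know whether the exponent $3$ in Corollary 1 can be lowered.
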